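# On continuous roots and normally convergent expansions of Mercer kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Mercer's theorem, a continuous positive definite kernel $K$ on a compact domain in $\mathbb R^n$ is the sum of a uniformly convergent series $\sum_j e_j(x)e_j(y)$ built from eigenfunctions. We ask when the $e_j$ can be replaced by other functions so that $\sum_j\|e_j\|_\infty^2<\infty$, and when $K$ has a continuous root, $K(x,y)=\int R(x,z)R(y,z)\,dz$. We find the exact condition on a modulus of continuity that guarantees either property: if the Dudley–Fernique integral is cut at the points $1/2,\ 1/4,\ 1/16,\ 1/65536,\dots$, the pieces must be square summable. For $C^s$ kernels we obtain an orthonormal basis of the reproducing kernel Hilbert space with $\|e_j\|_\infty^2=\mathcal O(j^{-1-s/n})$, and this exponent is optimal. As an application, a $C^s$ kernel on a cube has a root of every smoothness below $s/2$, but not always of smoothness $s/2$.

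## 1 Introduction

Many results on kernel methods assume that a kernel is assembled from uniformly bounded functions. Such assumptions appear in learning with random features [12] and in the approximation of equations with random coefficients [2]. Mercer's theorem does not supply them, since even an infinitely differentiable kernel may have eigenfunctions that are not uniformly bounded [16]. Takhanov [14] estimated the speed of uniform convergence of Mercer's series and used it to bound eigenfunctions and positive roots of the integral operator. In this note we ask what can be gained if the expansion need not use eigenfunctions and the root need not be positive.

Let $\Omega\subseteq\mathbb R^n$ be the closure of a nonempty bounded open set. No regularity of its boundary is needed. Let $K$ be a Mercer kernel on $\Omega$, that is, a real, continuous, symmetric and positive semidefinite kernel. Denote by $\mathcal H_K$ its reproducing kernel Hilbert space and by ${\rm O}_K$ its integral operator on $L_2(\Omega)$, with positive eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\phi_j$. Every orthonormal basis $\{e_j\}$ of $\mathcal H_K$ gives a uniformly convergent expansion
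$$K(x,y)=\sum_j e_j(x)e_j(y),\tag{1}$$
and Mercer's series corresponds to $e_j=\sqrt{\lambda_j}\phi_j$. The series (1) converges *normally* if $\sum_j\|e_j\|_\infty^2<\infty$. We call $R$ a *root* of $K$ if
$$K(x,y)=\int_\Omega R(x,z)R(y,z)\,dz,\qquad x,y\in\Omega .$$
For kernels with fewer than $n$ derivatives, Mercer's series can fail to converge normally and all symmetric roots can be unbounded (see Section 3). Other bases and other roots turn out to need much less regularity.

A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is nonincreasing. Let $\mathcal K_\omega$ be the class of Mercer kernels on $\Omega$ that satisfy $|K(x,y)-K(x',y)|\le C\omega(|x-x'|)$ for some $C$. Define the tower $T_0=0$, $T_{i+1}=2^{T_i}$, and put
$$J_i=\int_{1/T_{i+3}}^{1/T_{i+2}}\sqrt{\frac{\omega(t)}{\ln(1/t)}}\;\frac{dt}{t},\qquad i\ge0 .$$

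**Theorem 1.** *For any modulus $\omega$ the following statements are equivalent.*

* (a) $\sum_i J_i^2<\infty$.
* (b) *For every $K\in\mathcal K_\omega$, the space $\mathcal H_K$ has an orthonormal basis with $\sum_j\|e_j\|_\infty^2<\infty$.*
* (c) *Every $K\in\mathcal K_\omega$ has a root $R\in C(\Omega\times\Omega)$.*
* (d) *Every $K\in\mathcal K_\omega$ equals $\mathbb E\,X(x)X(y)$ for some random process $X$ with $\sup_F\mathbb E\max_{x\in F}X(x)^2<\infty$, where $F$ runs over the finite subsets of $\Omega$.*

Statement (d) covers bounded measurable roots, bounded random features, and expansions with uniformly bounded functions and summable nonnegative weights. When (a) fails, a single kernel in $\mathcal K_\omega$ has none of these.

The best earlier sufficient condition that we know is $\sum_iJ_i<\infty$. This is the Dudley–Fernique condition [5, 6], under which the Gaussian process with covariance $K$ has continuous paths. A theorem of Kwapień and Szymański [11] then gives a normally convergent expansion. Condition (a) is strictly weaker. In the other direction, a finite-dimensional obstruction is known: realizing the Gram matrix of $N$ unit vectors by functions on a probability space may require supremum norms of order $\sqrt{\ln N}$ [1, 10]. Our counterexample makes such obstructions add up over many scales. Roughly, a space of dimension $d$ can serve all scales between $1/d$ and $2^{-d}$ at once, and this is the source of the tower.

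For $s>0$ write $s=r+\sigma$, with an integer $r\ge0$ and $0<\sigma\le1$. We say that a function on $\Omega\times\Omega$ belongs to $C^s$ if it extends to an $r$ times continuously differentiable function on $\mathbb R^{2n}$ whose derivatives of order $r$ are $\sigma$-Hölder. For integer $s$ this class is slightly larger than the classical one.

**Theorem 2.** *Let $K\in C^s$ be a Mercer kernel. Then $\mathcal H_K$ has an orthonormal basis such that*
$$\|e_j\|_\infty^2\le C\,j^{-1-s/n},\qquad j\ge 1 .$$

Thus $K(x,y)=\sum_j\mu_j\psi_j(x)\psi_j(y)$ with $\|\psi_j\|_\infty=1$ and $\mu_j=\mathcal O(j^{-1-s/n})$. In Section 3 we show that the exponent is optimal and that Mercer's basis can lose a full power of $j$. Bachmayr, Cohen and Migliorati [2] obtained redundant expansions with such decay for a class of stationary kernels, including the Matérn kernels, by periodic continuation. Bisiacco and Pillonetto [4] studied expansions with uniformly bounded functions for the Gaussian kernel. Theorem 2 uses only smoothness.

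## 2 Proofs of the main theorems

The letter $C$ denotes constants that may depend on $\Omega,K,\omega,s$, but not on running indices or subspaces. Hilbert space norms are written $\|\cdot\|$. With $K_x=K(x,\cdot)$ we have $f(x)=\langle f,K_x\rangle$, and hence $\|f\|_\infty\le C\|f\|$, for $f\in\mathcal H_K$. We use three facts on Gaussian vectors. The first two are standard, and the third is Šidák's inequality [13].

**Proposition 1.** *Let $G$ be a standard Gaussian vector in a $d$-dimensional subspace of a real Hilbert space, and let $v,v_1,v_2,\dots$ be vectors of that Hilbert space.*

1. $\mathbb E\max_{j\le M}\langle G,v_j\rangle^2\le C\ln(2M)\max_{j\le M}\|v_j\|^2$.
2. *For $u>0$ and $0<\varepsilon<1$, we have $\mathbb P(|\langle G,v\rangle|>u\|v\|)\le e^{-u^2/2}$ and $\mathbb P(\|G\|^2\le\varepsilon d)\le(e\varepsilon)^{d/2}$.*
3. *For $u_j>0$, we have $\mathbb P(|\langle G,v_j\rangle|\le u_j\text{ for all }j)\ge\prod_j\mathbb P(|\langle G,v_j\rangle|\le u_j)$.*

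For $k\ge0$ let
$$t_k=2^{-2^k},\qquad a_k=2^{k/2}\omega(t_k)^{1/2},\qquad b_k=2^{k/2}\big(\omega(t_{k+6})-\omega(t_{k+7})\big)^{1/2}.$$
Split the nonnegative integers into the blocks $I_i=\{k:T_i\le k<T_{i+1}\}$. For a nonnegative sequence $c$ put
$$c(I_i)=\sum_{k\in I_i}c_k,\qquad [c]=\Big(\sum_i c(I_i)^2\Big)^{1/2}.$$
The quantity $[c]$ is monotone, satisfies the triangle inequality, and is at most $\sum_kc_k$.

**Lemma 1.** *Condition (a) is equivalent to $[a]<\infty$. If it fails, then $[b]=\infty$.*

*Proof.* Let $(Sc)_k=c_{k+1}$. We have $I_i+m\subseteq I_i\cup\dots\cup I_{i+m}$, and $I_i-1\subseteq I_{i-1}\cup I_i$ for $i\ge1$. Therefore
$$[S^mc]\le(m+1)[c],\qquad [c]\le c_0+2[Sc].$$
In particular, shifts do not affect the finiteness of $[c]$.

The intervals $[t_{k+1},t_k]$, $k\in I_i$, tile $[1/T_{i+3},1/T_{i+2}]$. The integral of $t^{-1}\ln^{-1/2}(1/t)$ over $[t_{k+1},t_k]$ equals $\kappa2^{k/2}$ for an absolute constant $\kappa>0$. Hence
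$$2^{-1/2}\kappa\,(Sa)(I_i)\le J_i\le\kappa\,a(I_i),$$
which proves the first claim.

By telescoping, $\omega(t_{k+6})=\sum_{m\ge0}2^{-k-m}b_{k+m}^2$. So $a_{k+6}\le8\sum_m2^{-m/2}b_{k+m}$, and
$$[S^6a]\le8\sum_{m\ge0}2^{-m/2}(m+1)\,[b].$$
This proves the second claim. ∎

Fix sets $Y_0\subseteq Y_1\subseteq\dots$ such that $Y_k$ is a maximal $t_k$-separated subset of $\Omega$. Then $|Y_k|\le C2^{n2^k}$, and every $x\in\Omega$ is within distance $t_k$ of a point $\pi_k(x)\in Y_k$. The next lemma combines Dudley's chaining with averaging over orthonormal bases, in the spirit of [11]. The chain is cut off at both ends.

**Lemma 2.** *Let $K\in\mathcal K_\omega$ and $l\le L$. Let $W\subseteq\mathcal H_K$ be a subspace of dimension $d\le2^L$ whose elements vanish on $Y_l$. Then $W$ has an orthonormal basis with*
$$\sum_{j=1}^d\|e_j\|_\infty^2\le C\Big(\sum_{k=l}^La_k\Big)^2 .$$

*Proof.* We may assume $d\geq1$. Note that $\|K_x-K_y\|^2\le C\omega(|x-y|)$. Let $G$ be a standard Gaussian vector in $W$. Applying $\pi_L,\pi_{L-1},\dots,\pi_l$ in turn moves any point of $\Omega$ into $Y_l$, where $G$ vanishes. Therefore
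$$\|G\|_\infty\le C\omega(t_L)^{1/2}\|G\|+\sum_{k=l}^{L-1}\max_{x\in Y_{k+1}}|\langle G,K_x-K_{\pi_k(x)}\rangle| .$$
We have $\mathbb E\|G\|^2=d\le2^L$ and $\ln(2|Y_{k+1}|)\le C2^k$. By Proposition 1(1),
$$(\mathbb E\|G\|_\infty^2)^{1/2}\le C\sum_{k=l}^La_k .$$

The vector $\theta=G/\|G\|$ is uniform on the unit sphere of $W$ and independent of $\|G\|$. Each vector of a Haar-distributed orthonormal basis of $W$ has the same law as $\theta$. For such a basis,
$$\mathbb E\sum_j\|e_j\|_\infty^2=d\,\mathbb E\|\theta\|_\infty^2=\mathbb E\|G\|_\infty^2 ,$$
and some basis does at least as well as the average. ∎

For the counterexample we need, within each block $I_i$, finite sets that all detect every direction of one space, yet are almost orthogonal to each other. They are built from the mutually unbiased bases of [15].

**Lemma 3.** *Let $i\ge0$ and $M=T_{i+1}$. There are a real Euclidean space $E_i$, of dimension $D_i$, and finite subsets $U_k$, $k\in I_i$, of its unit ball with the following properties.*

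1. $0\in U_k$ *and* $|U_k|\le2^{14\cdot2^k}$.
2. $\max_{u\in U_k}\langle u,z\rangle\ge\frac12(2^k/D_i)^{1/2}\|z\|$ *for all* $z\in E_i$.
3. $|\langle u,v\rangle|\le8^{-M}$ *whenever* $u\in U_k$, $v\in U_l$ *and* $k\ne l$.

*Proof.* Choose a prime $p$ with $2^{8M}<p<2^{8M+1}$. Let $E_i=\mathbb C^p$, equipped with the real part of the Hermitian product, so that $D_i=2p$. For $k\in I_i$ the vectors
$$w_{k,a}=p^{-1/2}\Big(e^{2\pi\sqrt{-1}\,(kj^2+aj)/p}\Big)_{j=0}^{p-1},\qquad a=0,\dots,p-1,$$
form a complex orthonormal basis. Distinct $k,l\in I_i$ are distinct modulo $p$. By the formula for quadratic Gauss sums, the Hermitian product of $w_{k,a}$ and $w_{l,a'}$ then has modulus $p^{-1/2}$.

Divide the $k$-th basis into $q=\lceil p/2^k\rceil$ groups of at most $2^k$ vectors, and note that $q\le D_i/2^k$. The complex spans of the groups are orthogonal and have real dimension at most $2^{k+1}$. In the unit sphere of each span choose a $\frac12$-net with at most $5^{2^{k+1}}$ points. Let $U_k$ consist of these nets and $0$.

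Since $M=2^{T_i}\le2^k$, we have $p<2^{9\cdot2^k}$. Thus $|U_k|\le1+p\,25^{2^k}\le2^{14\cdot2^k}$, which is (1). The projection of $z$ on one of the $q$ spans has norm at least $\|z\|/\sqrt q$, and the net in that span gives (2). Finally, the coefficients of $u\in U_k$ in the $k$-th basis have $\ell_1$-norm at most $2^{k/2}$. Hence $|\langle u,v\rangle|\le2^{(k+l)/2}p^{-1/2}\le2^M2^{-4M}$, which is (3). ∎

We now build a feature map whose range contains Minkowski sums of rescaled sets $U_k$. Sums of sets of doubly exponential sizes were used in a related way by Gao [7], in the study of the entropy of convex hulls.

**Lemma 4.** *If $[b]=\infty$, there is $K\in\mathcal K_\omega$ such that every process with $\mathbb E\,X(x)X(y)=K(x,y)$ satisfies $\sup_F\mathbb E\max_{x\in F}X(x)^2=\infty$.*

*Proof.* *Amplitudes.* Fix $k_0$ so large that the projection of $\Omega$ on the first coordinate axis contains a closed interval of length $t_{k_0+4}$. Put $c_k=b_k$ if $k\ge k_0$ and $b_k\ge2^{-k}$, and put $c_k=0$ otherwise. The sequence $b-c$ is summable, so $[c]=\infty$. The numbers $\alpha_k=2^{-k/2}c_k$ satisfy
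$$\alpha_k^2\le\omega(t_{k+6})-\omega(t_{k+7}),\qquad\text{and either }\alpha_k=0\text{ or }\alpha_k\ge2^{-3k/2}.\tag{2}$$

*Paths.* Let $u_k:\mathbb R\to\operatorname{conv}U_k$ be a periodic path that visits the points of $U_k$ cyclically. It rests at each point for time $t_{k+5}$, and then moves linearly to the next point in time $t_{k+5}$. Its period is $2|U_k|t_{k+5}$, while
$$t_{k+4}/t_{k+5}=2^{16\cdot2^k}\ge2|U_k|+1 .$$
So for each $v\in U_k$, every closed interval of length $t_{k+4}$ contains a closed interval of length $t_{k+5}$ on which $u_k=v$. Write $x_1$ for the first coordinate of $x$. Taking nested intervals, we obtain
$$\text{for any choice of }v_k\in U_k,\ k\ge k_0,\text{ there is }x\in\Omega\text{ with }u_k(x_1)=v_k\text{ for all }k\ge k_0.\tag{3}$$

*The kernel.* Define
$$\Phi_i(x)=\sum_{k\in I_i}\alpha_ku_k(x_1)\in E_i,\qquad K(x,y)=\sum_i\langle\Phi_i(x),\Phi_i(y)\rangle .$$
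Then $K=\sum_k\Gamma_k$, where $\Gamma_k(x,y)=\alpha_k\langle u_k(x_1),\Phi_i(y)\rangle$ for $k\in I_i$. Suppose that $\alpha_k\ne0$ and $u\in U_k$, and let $M=T_{i+1}>k$. By Lemma 3(3) and (2),
$$|\langle u,\Phi_i(y)\rangle|\le\alpha_k+M8^{-M}\omega(1)^{1/2}\le\alpha_k+C4^{-k}\le C\alpha_k .$$
Hence $|\Gamma_k|\le C\alpha_k^2$. By (2) the series converges uniformly, so $K$ is a Mercer kernel.

The function $\Gamma_k$ is piecewise linear in $x_1$, with nodes spaced $t_{k+5}$ apart. For $h=|x-x'|>0$ this gives
$$|K(x,y)-K(x',y)|\le C\sum_k\alpha_k^2\min(1,h/t_{k+5}).$$
By (2), the terms with $t_{k+6}\le h$ sum to at most $\omega(h)$. If $t_{k+6}>h$, we use $t_{k+6}=t_{k+5}^2$ to get
$$\alpha_k^2\,\frac h{t_{k+5}}\le\frac{\omega(t_{k+6})}{t_{k+6}}\,h\,t_{k+5}\le\omega(h)\,t_{k+5}.$$
Since $\sum_kt_k<\infty$, we conclude that $K\in\mathcal K_\omega$.

*The lower bound.* Let $\mathbb E\,X(x)X(y)=K(x,y)$, and fix $m$. Let $F$ contain one point given by (3) for each of the finitely many choices with $v_k=0$ for $k\ge T_{m+1}$. Let $E$ be the orthogonal sum of those $E_i$ with $i\le m$ and $c(I_i)>0$, and put $\Phi=\sum_{i\le m}\Phi_i$. Then $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ on $F\times F$, and $\Phi(F)$ is the Minkowski sum $\sum_{k<T_{m+1}}\alpha_kU_k$. This sum spans $E$, by Lemma 3(1) and (2).

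The families $\{\Phi(x)\}_{x\in F}$ and $\{X(x)\}_{x\in F}$ have the same Gram matrix. So $\Phi(x)\mapsto X(x)$ extends to a linear isometry from $E$ into $L_2(\mathbb P)$. The images of an orthonormal basis of $E$ are the coordinates of a random vector $Z=(Z_i)\in E$ such that
$$X(x)=\langle\Phi(x),Z\rangle\quad\text{a.s. for }x\in F,\qquad\mathbb E\|Z_i\|^2=D_i .$$
A linear functional is maximized over a Minkowski sum term by term. By Lemma 3(2),
$$\max_{x\in F}X(x)=\sum_i\sum_{k\in I_i}\alpha_k\max_{u\in U_k}\langle u,Z_i\rangle\ge\frac12\sum_i c(I_i)\frac{\|Z_i\|}{\sqrt{D_i}},$$
where $i$ runs over the summands of $E$. All terms are nonnegative, so
$$\mathbb E\max_{x\in F}X(x)^2\ge\frac14\sum_{i\le m}c(I_i)^2 .$$
The right-hand side tends to infinity with $m$. ∎

Now let $K\in C^s$, where $s=r+\sigma$ as above. Suppose that a signed measure $\mu$ is supported on a finite subset of $\Omega$ of diameter $h$ and annihilates polynomials of degree at most $r$. Then
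$$\Big\|\int K_x\,d\mu(x)\Big\|^2=\iint K\,d\mu\,d\mu\le C\,h^s\,|\mu|(\Omega)^2.\tag{4}$$
Indeed, take $x_0$ in the support of $\mu$. The Taylor polynomial of $K$ of degree $r$ at $(x_0,x_0)$ integrates to zero, and the remainder is $\mathcal O(h^s)$.

**Lemma 5.** *Let $K\in C^s$. There are a constant $C_0\ge1$ and finite sets $\Lambda_l\subseteq\mathcal H_K$, $l\ge0$, such that $|\Lambda_0|+\dots+|\Lambda_l|\le C_02^{nl}$, every $v\in\Lambda_l$ has $\|v\|\le C_02^{-sl/2}$, and*
$$\|f\|_\infty\le C\sum_{l\ge0}\max_{v\in\Lambda_l}|\langle f,v\rangle|,\qquad f\in\mathcal H_K .$$

*Proof.* Let $Q$ be a closed dyadic cube of side $2^{-l}$ that meets $\Omega$. The restrictions to $Q\cap\Omega$ of polynomials of degree at most $r$ form a space of dimension at most $m=\binom{n+r}{n}$. Take a basis $\{p_a\}$ of it, and choose nodes $z_b\in Q\cap\Omega$ that maximize $|\det[p_a(z_b)]|$. By Cramer's rule, the Lagrange functions $\ell_b$ of these nodes are bounded by $1$ on $Q\cap\Omega$.

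Put $P_Qf=\sum_bf(z_b)\ell_b$. For $x\in Q\cap\Omega$ we have
$$f(x)-P_Qf(x)=\langle f,v_{Q,x}\rangle,\qquad v_{Q,x}=K_x-\sum_b\ell_b(x)K_{z_b},$$
and (4) gives $\|v_{Q,x}\|\le C2^{-sl/2}$.

Let $\Lambda_0$ consist of the $K_z$, where $z$ is a node of a cube of side $1$. For $l\ge1$ let $\Lambda_l$ consist of the $v_{Q,z}$, where $z$ is a node of a cube of side $2^{-l}$ and $Q$ is the parent of that cube. The bounds on cardinalities and norms follow.

Given $x\in\Omega$, choose dyadic cubes $Q_0\supseteq Q_1\supseteq\dots$ containing $x$, with $Q_l$ of side $2^{-l}$. On $Q_l\cap\Omega$,
$$P_{Q_l}f-P_{Q_{l-1}}f=P_{Q_l}(f-P_{Q_{l-1}}f),$$
and this function is bounded by $m\max_{v\in\Lambda_l}|\langle f,v\rangle|$. Also $|P_{Q_0}f(x)|\le m\max_{v\in\Lambda_0}|\langle f,v\rangle|$. Since $P_{Q_l}f(x)\to f(x)$, summing over $l$ completes the proof. ∎

The use of Šidák's inequality to find vectors with small supremum norm goes back to Gluskin [8]. We apply it to all levels $\Lambda_l$ at once.

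**Lemma 6.** *Let $K\in C^s$. Every subspace $W\subseteq\mathcal H_K$ of finite dimension $d$ has an orthonormal basis $f_1,\dots,f_d$ with $\|f_j\|_\infty^2\le Cj^{-1-s/n}$.*

*Proof.* It suffices to find one unit vector $f_d\in W$ with $\|f_d\|_\infty^2\le Cd^{-1-s/n}$. We can then pass to its orthogonal complement in $W$ and repeat.

For $d<2C_0$ any unit vector will do. Otherwise let $l$ be the largest integer with $C_02^{nl}\le d/2$. Let $W'$ consist of the elements of $W$ orthogonal to $\Lambda_0\cup\dots\cup\Lambda_l$. Its dimension $d'$ is at least $d/2$, and $|\Lambda_{l+j}|\le d'2^{nj}$ for $j\ge1$.

Let $G$ be a standard Gaussian vector in $W'$, and define $\tau>0$ by $e^{-\tau^2/2}=2^{-n}/3$. Consider the event
$$\mathcal A=\big\{|\langle G,v\rangle|\le C_0\tau\sqrt j\,2^{-s(l+j)/2}\ \text{ for all }j\ge1,\ v\in\Lambda_{l+j}\big\}.$$
By Proposition 1(2) and (3), and the inequality $1-y\ge e^{-2y}$ for $0\le y\le\frac12$,
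$$\mathbb P(\mathcal A)\ge\exp\Big(-2d'\sum_{j\ge1}2^{nj}e^{-\tau^2j/2}\Big)=e^{-d'} .$$
On the other hand, $\mathbb P(\|G\|^2\le e^{-4}d')\le e^{-3d'/2}<e^{-d'}$. So some realization of $G$ lies in $\mathcal A$ and has $\|G\|^2>e^{-4}d/2$. By Lemma 5, it satisfies
$$\|G\|_\infty\le C2^{-sl/2}\sum_{j\ge1}\sqrt j\,2^{-sj/2}\le Cd^{-s/(2n)} .$$
Take $f_d=G/\|G\|$. ∎

*Proof of Theorem 1.* (a)⇒(b). Let $V_i=\operatorname{span}\{K_x:x\in Y_{T_i}\}$ and $W_i=V_{i+1}\ominus V_i$. A function orthogonal to $V_i$ vanishes on $Y_{T_i}$. In particular, $\bigcup_iV_i$ is dense in $\mathcal H_K$. There is $i_0$ such that
$$\dim W_i\le C2^{nT_{i+2}}\le2^{T_{i+3}-1}\qquad\text{for }i\ge i_0 .$$
Lemma 2, with $l=T_i$ and $L=T_{i+3}-1$, gives an orthonormal basis of $W_i$ with
$$\sum_j\|e_j\|_\infty^2\le C\big(a(I_i)+a(I_{i+1})+a(I_{i+2})\big)^2 .$$
These bounds are summable over $i$ by Lemma 1. Adding any orthonormal basis of the finite-dimensional space $V_{i_0}$, we obtain (b).

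(b)⇒(c). Choose positive $\beta_j\to\infty$ such that $\sum_j\beta_j\|e_j\|_\infty^2$ is less than the volume of some cube contained in $\Omega$. Cut from that cube disjoint open slabs $O_j$ of volumes $|O_j|=\beta_j\|e_j\|_\infty^2$. Take continuous functions $g_j$ supported in $O_j$, with $\int g_j^2=1$ and $\|g_j\|_\infty^2\le2/|O_j|$, and put
$$R(x,z)=\sum_je_j(x)g_j(z).$$
The terms have disjoint supports, and their supremum norms are at most $(2/\beta_j)^{1/2}\to0$. So the series converges uniformly and $R$ is continuous. The $g_j$ are orthonormal, so (1) shows that $R$ is a root.

(c)⇒(d). Take $X(x)=|\Omega|^{1/2}R(x,z)$, with $z$ uniformly distributed in $\Omega$.

(d)⇒(a). If (a) fails, then Lemmas 1 and 4 give a kernel in $\mathcal K_\omega$ that violates (d). ∎

*Proof of Theorem 2.* Let $N_i=2^{n2^i}$, so that $N_{i+1}=N_i^2$. Let $V_i$ be the span of $\Lambda_0\cup\dots\cup\Lambda_{2^i}$. By Lemma 5, $\dim V_i\le C_0N_i$ and
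$$\|f\|_\infty^2\le CN_i^{-s/n}\|f\|^2\qquad\text{for }f\perp V_i.\tag{5}$$
In particular, $\bigcup_iV_i$ is dense in $\mathcal H_K$. In $V_0$ and in each $W_i=V_{i+1}\ominus V_i$, take the basis given by Lemma 6. Together they form an orthonormal basis of $\mathcal H_K$.

Let $C_1$ exceed the constants in (5) and in Lemma 6. For $N\ge1$ we count the basis vectors with $\|e\|_\infty^2>C_1N^{-1-s/n}$.

* The space $V_0$ and the spaces $W_i$ with $N_{i+1}\le N$ have total dimension at most $CN$.
* By (5), the spaces $W_i$ with $N_i\ge N^{1+n/s}$ contribute nothing.
* The remaining indices satisfy $N^{1/2}<N_i<N^{1+n/s}$, so there are at most $2+\log_2(1+n/s)$ of them. By Lemma 6, each contributes at most $N$ vectors.

The total is at most $C_2N$. We can therefore enumerate the basis in nonincreasing order of supremum norms, and then $\|e_j\|_\infty^2\le C_1N^{-1-s/n}$ whenever $j>C_2N$. Together with $\|e_j\|_\infty\le C$, this proves the theorem. ∎

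## 3 Applications

**Moduli near the threshold.** For small $t$ let
$$\omega(t)=\frac1{\ln(1/t)\,(\ln\ln(1/t))^{p}} .$$
If $p>2$, then $\sum_iJ_i<\infty$ and (a) holds. If $p=2$, then for large $i$ we have $J_i=\ln\ln\ln T_{i+3}-\ln\ln\ln T_{i+2}$, which tends to infinity, although $\int_0\omega(t)\,dt/t<\infty$. Thus there is a Dini continuous Mercer kernel that has no bounded root and no representation by bounded random features.

To separate (a) from the Dudley–Fernique condition, prescribe $a_k=\big((i+1)|I_i|\big)^{-1}$ for $k\in I_i$. That is, set $\omega(t_k)=2^{-k}a_k^2$ and interpolate linearly. The values $\omega(t_k)$ decrease and lie between $8^{-k}(k+1)^{-2}$ and $1$, so $\omega(t_k)/t_k$ is eventually increasing. Making $\omega$ constant outside a small neighborhood of zero, we obtain a modulus with $a(I_i)=1/(i+1)$ for large $i$. For it $\sum_iJ_i=\infty$, yet every kernel in $\mathcal K_\omega$ has a continuous root.

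**Comparison with Mercer's basis.** Fix a smooth function $g$ supported in the unit ball of $\mathbb R^n$, with $g(0)=\|g\|_\infty=1$. Let $h_j=\delta\,(j\ln^2(j+1))^{-1/n}$. Since $\sum_jh_j^n<\infty$, for small $\delta$ there are disjoint balls $B(x_j,h_j)\subseteq\Omega$; to place them, enclose them in dyadic cubes and pack the cubes in decreasing order. Put
$$K(x,y)=\sum_jh_j^s\,g\Big(\frac{x-x_j}{h_j}\Big)g\Big(\frac{y-x_j}{h_j}\Big).$$
The terms have disjoint supports, are bounded in $C^s$, and tend to zero together with their derivatives up to order $r$. Hence $K\in C^s$. The eigenfunctions are the normalized bumps, and
$$\lambda_j=\|g\|_{L_2}^2\,h_j^{s+n},\qquad\lambda_j\|\phi_j\|_\infty^2=h_j^s=j^{-s/n-o(1)} .$$
So Mercer's basis is worse than the basis of Theorem 2 by a factor $j^{1-o(1)}$, and for $s<n$ Mercer's series does not converge normally.

The positive eigenvalues are simple, so every symmetric root equals $\sum_j\pm\sqrt{\lambda_j}\phi_j(x)\phi_j(y)$ almost everywhere. The $j$-th term has height of order $h_j^{(s-n)/2}$. For $s<n$ all symmetric roots are therefore unbounded.

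The same kernel shows that the exponent in Theorem 2 is optimal. In any expansion (1), the tail after $N$ terms defines a positive operator that differs from ${\rm O}_K$ by an operator of rank at most $N$. Its trace is at least $\sum_{j>N}\lambda_j$, and so
$$|\Omega|\sum_{j>N}\|e_j\|_\infty^2\ge\sum_{j>N}\lambda_j\ge N\lambda_{2N}=N^{-s/n-o(1)} .$$

**Smoothness of roots.** Although a kernel in $C^s$ may have no bounded symmetric root, it always has a root with almost half of its smoothness.

**Theorem 3.** *Let $\Omega=[0,1]^n$ and $s>0$. Every Mercer kernel $K\in C^s$ has a root that belongs to $C^\gamma$ for all $0<\gamma<s/2$. There is a Mercer kernel in $C^s$ that has no root in $C^{s/2}$.*

*Proof.* Let $\Delta^m_{a,t}$ denote the difference of order $m$ with step $t$ along the $a$-th coordinate of $\mathbb R^{2n}$. Its norms are taken over the part of the cube where it is defined. We use the Besov embedding theorem [3, §18] in the following form. If $1\le p<\infty$, $2n/p<\gamma<m$, $R\in L_p([0,1]^{2n})$ and
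$$\sum_{a=1}^{2n}\int_0^1\|\Delta^m_{a,t}R\|_{L_p}^p\,\frac{dt}{t^{1+\gamma p}}<\infty,\tag{6}$$
then $R$ agrees almost everywhere with a function that lies in $C^{\gamma'}$ for all $0<\gamma'<\gamma-2n/p$.

Let $\{e_j\}$ be the basis from Theorem 2. Let $\{\chi_j\}$ be the orthonormal cosine basis of $L_2(\Omega)$ ordered by frequency, so that $\|\partial^\beta\chi_j\|_\infty\le C_\beta j^{|\beta|/n}$. Following the classical method of random Fourier series [9], take independent random signs $\xi_j$ and put
$$R(x,z)=\sum_j\xi_je_j(x)\chi_j(z).$$
For every choice of signs the series converges in $L_2(\Omega\times\Omega)$, and ${\rm O}_R{\rm O}_R^*={\rm O}_K$.

Let $m=r+1$, so that $2m>s$. For a difference in the variable $x$, Parseval's identity and (4) give
$$\sum_j\big(\Delta^m_{a,t}e_j(x)\big)^2\chi_j(z)^2\le Ct^s .$$
For a difference in the variable $z$, Theorem 2 gives
$$\sum_je_j(x)^2\big(\Delta^m_{a,t}\chi_j(z)\big)^2\le C\sum_jj^{-1-s/n}\min(1,tj^{1/n})^{2m}\le Ct^s .$$
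By Khintchine's inequality, $\mathbb E\|R\|_{L_p}^p<\infty$ and $\mathbb E\|\Delta^m_{a,t}R\|_{L_p}^p\le C_pt^{sp/2}$. Hence, almost surely, $R\in L_p$ and (6) holds for all integers $p\geq 1$ and all rational $\gamma<s/2$. For such signs $R$ has a version that lies in every $C^\gamma$ with $\gamma<s/2$. By continuity, this version is a root at every point.

For the second claim, let $A_k$ be a $\frac12$-net of the unit sphere of $\mathbb R^k$ with $|A_k|\le5^k$, and let $h_k=\delta\,10^{-k}$. For small $\delta$ there are pairwise disjoint balls $B(x_{k,u},2h_k)\subseteq\Omega$, indexed by $k\ge1$ and $u\in A_k$. Put
$$\Psi_k(x)=\sum_{u\in A_k}g\Big(\frac{x-x_{k,u}}{h_k}\Big)u,\qquad K(x,y)=\sum_kk^{-1/2}h_k^s\langle\Psi_k(x),\Psi_k(y)\rangle .$$
This is a Mercer kernel. It is a sum of bumps with disjoint supports in $\mathbb R^{2n}$, so $K\in C^s$ as before. Because of the factor $k^{-1/2}$, for integer $s$ this holds in the classical sense as well.

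Suppose that $R\in C^{s/2}$ is a root. On the shell $h_k<|x-x_{k,u}|<2h_k$ we have $K(x,x)=0$, and hence $R(x,\cdot)=0$. Taylor's formula in $x$ at a point of the shell gives
$$|R(x_{k,u},z)|\le Ch_k^{s/2}.\tag{7}$$
On the other hand, the Gram matrix argument from Lemma 4 gives a function $Z_k:\Omega\to\mathbb R^k$ with $\int_\Omega\|Z_k\|^2=k$ and $R(x_{k,u},z)=k^{-1/4}h_k^{s/2}\langle u,Z_k(z)\rangle$ almost everywhere. Since $A_k$ is a $\frac12$-net,
$$\int_\Omega\max_{u\in A_k}R(x_{k,u},z)^2\,dz\ge\tfrac14\,k^{1/2}h_k^s .$$
For large $k$ this contradicts (7). ∎
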